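# Hildreth's algorithm, row action methods under noise, and least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hildreth's algorithm, and its extension to convex sets by Dykstra, is a row action method designed for consistent constraints. Noise usually destroys consistency. We show that the randomized algorithm, run unchanged on inconsistent constraints, solves the least squares problem. Averages of its iterates minimize the mean squared distance to the constraints at the rate $O(1/n)$, with no condition number and no decreasing step size. For constraints selected by any irreducible Markov chain, we determine the exact worst-case ratio between the limiting loss and the optimal loss. It depends only on the chain and the relaxation parameter, and it is the same for convex sets in a Hilbert space as for the Kaczmarz algorithm in the plane. One random bit per step can keep this ratio at most 9, while ratio 1 requires essentially independent sampling.

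*Key words and phrases.* Kaczmarz, Hildreth, Dykstra, row action method, inconsistent system, Markov chain.

## 1. Introduction

Let $C_1,\dots,C_m$, $m\ge2$, be nonempty closed convex subsets of a real Hilbert space $X$, and let $P_i$ be the projection onto $C_i$. Given a relaxation parameter $\alpha\in(0,2)$ and a sequence of indices $i(k)$, called the *control*, we study the row action method

$$
\begin{aligned}
&\text{Initialize } x^{(0)},\quad q_1^{(0)}=\dots=q_m^{(0)}=0\\
&p^{(k)}=P_{i(k)}\big(x^{(k)}+q^{(k)}_{i(k)}/\alpha\big),\qquad s^{(k)}=\alpha\,(x^{(k)}-p^{(k)})\\
&x^{(k+1)}=x^{(k)}-s^{(k)}\\
&q_i^{(k+1)}=\begin{cases}q_i^{(k)}+s^{(k)},& i=i(k)\\ q_i^{(k)},& i\ne i(k).\end{cases}
\end{aligned}\tag{1.1}
$$

For hyperplanes this is the Kaczmarz algorithm, and for halfspaces it is Hildreth's algorithm [17]. For general sets and $\alpha=1$ it is Dykstra's algorithm [6]. We call the $q_i^{(k)}$ the *corrections*.

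Chen [9] compares the convergence rates of the Kaczmarz, relaxation and Hildreth methods, relates them to statistical learning, and estimates the effect of noise on one sweep of the cyclic Kaczmarz algorithm. Since noise typically makes $\bigcap_iC_i$ empty, this leads to a basic question. What do these methods compute on noisy data, and how does the answer depend on the control?

Suppose that the index $i$ is used with frequency $\pi_i>0$. The natural benchmark is the least squares problem

$$
f(x)=\sum_{i=1}^m\pi_i\,d^2(x,C_i),\qquad f^*=\inf_{x\in X} f(x),\tag{1.2}
$$

where $d(x,C)$ is the distance from $x$ to $C$. The iterates keep jumping between the sets, so we consider the averages $\bar x^{(n)}=\frac1n\sum_{k=1}^nx^{(k)}$. We call the control *independent* if the $i(k)$ are independent with law $\pi$.

Our first result, Theorem 3.1, is that (1.1) with independent control solves (1.2) at the rate $O(1/n)$. For linear equations this is known, because the expected iterate follows gradient descent on $f$ [13]. That argument fails for inequalities, and so does the conclusion if the corrections are omitted: plain random projections lose a factor of exactly 4 in the worst case (Proposition 2.1). The corrections were introduced to select the nearest point of a nonempty intersection. It turns out that they also remove this bias.

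The second and main result, Theorem 3.3, covers every irreducible Markov control, a class that contains both the cyclic and the independent control. We prove that

$$
\limsup_{n\to\infty}f(\bar x^{(n)})\le\Gamma f^*\quad\text{almost surely},\tag{1.3}
$$

with an explicit and optimal constant $\Gamma$ that depends only on the chain and on $\alpha$. No boundedness or regularity of the sets is assumed, and the infimum in (1.2) need not be attained. Table 1 lists examples.

| Method and control ($\alpha=1$) | Worst-case loss ratio |
|---|---|
| Plain projections, independent | $4$ |
| (1.1), independent | $1$ |
| (1.1), cyclic | $1/\sin^2(\pi/m)$ |
| (1.1), reversible chain with extreme nontrivial eigenvalues $\lambda_\pm$ | $\dfrac{(2-\lambda_+-\lambda_-)^2}{4(1-\lambda_+)(1-\lambda_-)}$ |
| (1.1), cyclic with a uniform jump with probability $\theta$ | at most $\dfrac1{\theta(2-\theta)}$ |
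| (1.1), best doubly stochastic chain with at most $D\ge2$ successors per index | between $\left(1-\frac1m\right)\left(1+\frac1D\right)$ and $\left(\frac{D+1}{D-1}\right)^2$ |

TABLE 1. Comparison of row action methods under noise

Section 2 discusses the three classical methods and earlier work. Section 3 contains the main theorems, and also shows that a stationary control with ratio 1 must be independent up to repetitions (Theorem 3.7). Section 4 gives the consequences for learning.

## 2. Row action methods for inconsistent systems

A broad review of projection methods for inconsistent problems is given in [8]. We recall the results closest to ours.

### 2.1. The Kaczmarz Algorithm

For inconsistent equations, the cyclic iterates approach a limit cycle [31]. This cycle shrinks to a weighted least squares solution as $\alpha\to0$ [7]. The randomized algorithm of Strohmer and Vershynin [30] converges up to a horizon determined by the noise and the condition number, as shown by Needell [27]. Epperly, Goldshlager and Webber [13] remove the horizon by averaging the tail of the sequence. These analyses use that each step is an affine map.

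### 2.2. The Relaxation Method

Dropping the corrections in (1.1), with $\alpha=1$, gives

$$
x^{(k+1)}=P_{i(k)}x^{(k)}.\tag{2.1}
$$

This is projection onto convex sets, or the relaxation method in the case of halfspaces. With independent control it converges linearly on consistent inequalities [24]. For inconsistent sets, the cyclic method approaches a cycle if one set is bounded [14], but for $m\ge3$ these cycles have no variational characterization [3]. The distribution of the random iterates is studied in [16].

Averaging (2.1) does not solve (1.2). For the inequalities $x\le0$, $x\ge1$, $x\ge2$ with uniform sampling, the minimizer of $f$ is $1$. The iterates visit $0,1,2$ with frequencies $\frac13,\frac16,\frac12$, so their average tends to $\frac76$. The worst case is as follows.

**Proposition 2.1.** *With independent control, the iterates of* (2.1) *satisfy $\limsup_n\mathbb Ef(\bar x^{(n)})\le4f^*$. No smaller constant is valid for all $m$ and $\pi$, even for polyhedral sets in $\mathbb R^2$.*

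*Proof.* Fix $x\in X$, and write $i=i(k)$ and $s=x^{(k)}-x^{(k+1)}$. Since $\langle s,x^{(k+1)}-P_ix\rangle\ge0$,

$$
\|x^{(k+1)}-x\|^2-\|x^{(k)}-x\|^2\le-\|s\|^2+2\langle s,x-P_ix\rangle\le-\tfrac12\|s\|^2+2d^2(x,C_i).
$$

We have $\mathbb E\|s\|^2=\mathbb Ef(x^{(k)})$. Summing over $k$ and using the convexity of $f$ gives the upper bound.

For the lower bound, fix $N\ge3$. For $1\le j\le N$, let $C_j\subset\mathbb R^2$ be the closed cone of points with polar angle in $[-\frac\pi2+\frac{j\pi}N,\frac\pi2]$. Let $C_{N+1}=\{x:x_2\le-1\}$. Take $\pi_j$ proportional to $\varepsilon^j$ and $x^{(0)}=0$. Then $f^*\le f(0)=\pi_{N+1}$. Each cone contains $(0,1)$, so projecting onto it cannot decrease the second coordinate. Hence $x_2^{(k)}\ge-1$ for all $k$.

Let $\tau'<\tau$ be the last two times before $k$ at which the index $N+1$ is used. Consider the event that $N$ occurs between $\tau'$ and $\tau$, and that all of $1,\dots,N$ occur between $\tau$ and $k$, with first occurrences in increasing order. Its probability tends to 1 as $k\to\infty$ and then $\varepsilon\to0$.

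On this event, $x^{(\tau)}$ lies on the ray $C_N$, so $x^{(\tau+1)}=(0,-1)$. The nested cones then turn this point in $N$ equal steps to $x^{(k)}=(0,\cos^N(\pi/N))$. Finally, $\mathbb Ef(\bar x^{(n)})\ge\pi_{N+1}(1+\mathbb E\bar x_2^{(n)})^2$, and $(1+\cos^N(\pi/N))^2\to4$ as $N\to\infty$. □

### 2.3. The Algorithms of Hildreth and Dykstra

For consistent inequalities, linear convergence of Hildreth's algorithm is proved in [20] for almost cyclic control and in [22] for independent control. In the inconsistent case, Dykstra's algorithm is understood for two sets [4]. The simultaneous version, which uses all sets in every step, finds a least squares solution when one exists [21]. Dax [10] asked how the sequential method behaves on infeasible inequalities.

Paeng, Park and Ryu [28] show that the normalized iterates of randomized coordinate updates of an averaged operator converge to a multiple of its infimal displacement vector. With uniform sampling and $\alpha<2/m$, the corrections in (1.1) evolve by such a scheme. For larger $\alpha$ the underlying operator need not be nonexpansive.

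We will use a version of the dual energy inequality of [6]. Let $y_i^{(k)}$ be the last of the points $p^{(j)}$ with $j<k$ and $i(j)=i$. If there is none, let $y_i^{(k)}=P_ix^{(0)}$. The characterization of projections gives

$$
y_i^{(k)}\in C_i,\qquad\langle q_i^{(k)},c-y_i^{(k)}\rangle\le0\quad\text{for all }c\in C_i.\tag{2.2}
$$

In particular, $\delta^{(k)}=\langle q^{(k)}_{i(k)},y^{(k)}_{i(k)}-p^{(k)}\rangle$ is nonnegative.

**Lemma 2.2.** *Let $\kappa=2/\alpha-1$. For every control and every $x\in X$,*

$$
\|x^{(n)}-x\|^2+\sum_{k<n}\Big(\frac\kappa2\|s^{(k)}\|^2+2\delta^{(k)}\Big)\le\|x^{(0)}-x\|^2+\frac2\kappa\sum_{k<n}d^2(x,C_{i(k)}).
$$

*Proof.* Put $E_k=\|x^{(k)}-x\|^2+2\sum_i\langle q_i^{(k)},y_i^{(k)}-P_ix\rangle$. By (2.2), $E_k\ge\|x^{(k)}-x\|^2$, with equality for $k=0$. Since $p^{(k)}=x^{(k)}-s^{(k)}/\alpha$,

$$
E_{k+1}-E_k=-\kappa\|s^{(k)}\|^2+2\langle s^{(k)},x-P_{i(k)}x\rangle-2\delta^{(k)}.
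$$

Apply $2ab\le\frac\kappa2a^2+\frac2\kappa b^2$ and sum. □

## 3. Convergence of the Hildreth–Dykstra algorithm under noise

We work in $\mathbf X=X^m$ with the inner product $\langle u,v\rangle=\sum_i\pi_i\langle u_i,v_i\rangle$, and identify $x\in X$ with $(x,\dots,x)$. Then $Ju=\sum_i\pi_iu_i$ is the orthogonal projection onto $X$. Let $\mathbf X_0=\ker J$ and $\mathbf C=C_1\times\dots\times C_m$. Define

$$
Q^{(k)}=\big(q_i^{(k)}/\pi_i\big)_{i=1}^m,\qquad v^{(k)}=Q^{(k+1)}-Q^{(k)},\qquad M=1/\min_i\pi_i.
$$

Then

$$
JQ^{(k)}=x^{(0)}-x^{(k)},\qquad Jv^{(k)}=s^{(k)},\qquad\|v^{(k)}\|^2\le M\|s^{(k)}\|^2.\tag{3.1}
$$

We write $\mathbb E_k$ for the expectation given $i(0),\dots,i(k-1)$.

### 3.1. Independent control

**Theorem 3.1.** *Let the control be independent and $\alpha=1$. Suppose that $x^*$ minimizes $f$, and put $r_i=x^*-P_ix^*$. For every $n\ge1$, the tail average $\hat x^{(n)}=\frac1n\sum_{k=n}^{2n-1}x^{(k)}$ satisfies*

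$$
\mathbb Ef(\hat x^{(n)})-f^*\le\frac{23\|x^{(0)}-x^*\|^2+72Mf^*}{n}.\tag{3.2}
$$

*The right side also bounds $\mathbb E\sum_i\pi_i\,d^2(\hat x^{(n)},C_i+r_i)$. Every point of $\bigcap_i(C_i+r_i)$ minimizes $f$.*

*Proof.* Let $R=\|x^{(0)}-x^*\|$ and $z_i=P_ix^*$. We have $\|r\|^2=f^*$, which gives the last assertion. Also $Jr=\frac12\nabla f(x^*)=0$. By Lemma 2.2,

$$
\sum_{k<2n}\mathbb E\big(\|s^{(k)}\|^2+2\delta^{(k)}\big)\le B:=2R^2+8nf^*.\tag{3.3}
$$

Let $\tilde y_i^{(k)}=P_i(x^{(k)}+q_i^{(k)})$ be the point that step $k$ produces if $i(k)=i$, and let $t^{(k)}=x^{(k)}-\tilde y^{(k)}\in\mathbf X$. Then

$$
\mathbb E_kv^{(k)}=t^{(k)},\qquad\mathbb E_k\|s^{(k)}\|^2=\|t^{(k)}\|^2,\qquad t^{(k)}-r=(x^{(k)}-x^*)-(\tilde y^{(k)}-z).
$$

Since $Jr=0$ and $r_i$ is normal to $C_i$ at $z_i$,

$$
\gamma_k:=\langle r,t^{(k)}-r\rangle=-\langle r,\tilde y^{(k)}-z\rangle\ge0.
$$

We follow the deviation $w^{(k)}=Q^{(k)}-kr$ of the corrections from linear growth. Its increment $v^{(k)}-r$ satisfies

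$$
\mathbb E_k\|v^{(k)}-r\|^2=\mathbb E_k\|v^{(k)}\|^2-2\gamma_k-f^*\le M\,\mathbb E_k\|s^{(k)}\|^2.
$$

By (3.1),

$$
\langle w^{(k)},t^{(k)}-r\rangle=\langle x^{(0)}-x^{(k)},x^{(k)}-x^*\rangle+\sum_i\langle q_i^{(k)},z_i-\tilde y_i^{(k)}\rangle-k\gamma_k.
$$

The first term is at most $R^2/4$. By (2.2), the $i$th summand is at most $\langle q_i^{(k)},y_i^{(k)}-\tilde y_i^{(k)}\rangle$, which is the nonnegative value of $\delta^{(k)}$ when $i(k)=i$. So the sum is at most $M\,\mathbb E_k\delta^{(k)}$. Expanding $\|w^{(k+1)}\|^2$ and using (3.3), we get

$$
\mathbb E\|w^{(l)}\|^2+2\sum_{k<l}k\,\mathbb E\gamma_k\le\frac{lR^2}2+MB\qquad(l\le2n).\tag{3.4}
$$

Let $\bar t$ and $\bar\gamma$ be the averages of $t^{(k)}$ and $\gamma_k$ over $n\le k<2n$. By convexity, $\hat x^{(n)}-\bar t_i\in C_i$. Both quantities in the theorem are therefore bounded by the expectation of

$$
\Delta=\|\bar t\|^2-f^*=2\bar\gamma+\|\bar t-r\|^2.
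$$

If $n<M$, then (3.3) gives $\mathbb E\Delta\le B/n\le(2R^2+8Mf^*)/n$. If $n\ge M$, write

$$
n(\bar t-r)=w^{(2n)}-w^{(n)}-\sum_{k=n}^{2n-1}(v^{(k)}-t^{(k)}).
$$

The last sum consists of martingale differences, so its second moment is at most $MB$. Using (3.4) with $l=2n$ and $l=n$,

$$
n^2\,\mathbb E\Delta\le3(nR^2+MB)+3\big(\tfrac12nR^2+MB\big)+3MB=\tfrac92nR^2+18MR^2+72Mnf^*.
$$

This proves (3.2). □

Both terms in (3.2) have the right order. Two lines through the origin at angle $n^{-1/2}$, with $x^{(0)}$ on one of them, give an error of order $\|x^{(0)}\|^2/n$. The $m$ hyperplanes $x_j=\pm1$ in $\mathbb R^{m/2}$, with $x^{(0)}=0$ and uniform sampling, have $f^*=1$ and give an error of order $m/n$ for $n\ge m$.

### 3.2. Markov control

Now let $i(k)$ be an irreducible Markov chain with transition matrix $W$, stationary law $\pi$ and any initial law. Periodic chains are allowed. Real $m\times m$ matrices act on $\mathbf X$ by $(Wu)_i=\sum_jW_{ij}u_j$. The adjoint $W^*$ is the transition matrix of the reversed chain, and $I-W^*$ is invertible on $\mathbf X_0$. Define

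$$
G=(I-W^*)^{-1}+\Big(\frac1\alpha-1\Big)I\ \text{ on }\mathbf X_0,\qquad
\Gamma=\max_{0\ne v\in\mathbb R^m,\ Jv=0}\frac{\|v\|^2\,\|Gv\|^2}{\langle v,Gv\rangle^2}.\tag{3.5}
$$

Here $\mathbb R^m$ also carries the $\pi$-weighted inner product. Thus $\Gamma^{-1/2}$ is the cosine of the largest angle by which $G$ turns a vector, a notion studied by Gustafson [15].

**Lemma 3.2.** *For every real Hilbert space $X$ and every $v\in\mathbf X_0$,*

$$
\langle v,Gv\rangle\ge\Big(\frac1\alpha-\frac12\Big)\|v\|^2,\qquad\|v\|\,\|Gv\|\le\sqrt\Gamma\,\langle v,Gv\rangle.
$$

*Proof.* Write $v=u-W^*u$ with $u\in\mathbf X_0$. Then $2\langle v,u\rangle-\|v\|^2=\|u\|^2-\|W^*u\|^2\ge0$, which gives the first inequality.

For the second, let $v\ne0$ and $t=\|Gv\|/\|v\|$. For $e$ in the span of $v_1,\dots,v_m$, put $v^e=(\langle v_i,e\rangle)_i\in\mathbb R^m$. The quadratic form $e\mapsto\|Gv^e\|^2-t^2\|v^e\|^2$ has trace zero. It therefore vanishes on every vector of some orthonormal basis: choose a unit null vector, pass to its orthogonal complement, and repeat. For these vectors, (3.5) gives $t\|v^e\|^2\le\sqrt\Gamma\langle v^e,Gv^e\rangle$. Sum over the basis. □

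Let $K\subset\mathbf X_0$ be the closure of the convex set $\{Jc-c:c\in\mathbf C\}$. The operator $G^{-1}$ is bounded and coercive. By Stampacchia's theorem [29], there is a unique $u^*\in K$ such that $v^*=G^{-1}u^*$ satisfies

$$
\langle v^*,u-u^*\rangle\ge0\quad\text{for all }u\in K.\tag{3.6}
$$

For cyclic control and $\alpha=1$, this is the construction of the difference vectors in [1]. In general, the next theorem shows that the algorithm translates each $C_i$ by $u_i^*$ and solves the translated problem.

**Theorem 3.3.** *Run* (1.1) *with an irreducible Markov control and $\alpha\in(0,2)$.*

(a) *Almost surely and in mean square,*

$$
\frac{q_i^{(n)}}{n\pi_i}\to v_i^*\qquad\text{and}\qquad d(\bar x^{(n)},C_i+u_i^*)\to0\qquad(1\le i\le m).
$$

*If $S=\bigcap_i(C_i+u_i^*)$ is nonempty, both mean square errors are $O(n^{-\beta})$, where $\beta=1/(3\sqrt\Gamma)$.*

(b) *We have $\limsup_nf(\bar x^{(n)})\le\Gamma f^*$ almost surely, and $\limsup_n\mathbb Ef(\bar x^{(n)})\le\Gamma f^*$.*

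(c) *For every $\Gamma'<\Gamma$ there are $m$ lines in $\mathbb R^2$ such that $f^*>0$ and, from every starting point, $\lim_nf(\bar x^{(n)})>\Gamma'f^*$ almost surely.*

For independent control, $G=I/\alpha$ and $\Gamma=1$. Hence $f(\bar x^{(n)})\to f^*$ almost surely for every $\alpha\in(0,2)$.

For polyhedra in $\mathbb R^d$, the set $\{Jc-c:c\in\mathbf C\}$ is already closed, so $S\neq\emptyset$. Hoffman's bound [18] then gives $d(\bar x^{(n)},S)\to0$. We do not claim that $\bar x^{(n)}$ selects a particular point when $S$ has more than one, or that $\beta$ is optimal.

The proof has two difficulties. The iterates are not known to be bounded, and the quadratic function used in Theorem 3.1 has no evident analogue for a nonreversible chain. Lemmas 3.4 and 3.5 deal with these in turn.

In the rest of this subsection, the constants in $\lesssim$ and $O(\cdot)$ are deterministic and depend only on $W$, $\alpha$, $x^{(0)}$ and the sets. Lemma 2.2 with $x=x^{(0)}$ gives, on every sample path,

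$$
\|x^{(n)}-x^{(0)}\|^2+\sum_{k<n}\|v^{(k)}\|^2\lesssim n.\tag{3.7}
$$

The first lemma is a Poisson equation decomposition, as in stochastic approximation [5]. We apply it to the differences $e^{(k)}=x^{(k)}-y^{(k)}\in\mathbf X$, which are bounded on average even when the iterates are not.

**Lemma 3.4.** *We have $\sum_{k\le n}\mathbb E\|e^{(k)}\|^2\lesssim n$ for $n\ge1$. Moreover,*

$$
e^{(k+1)}=\tilde Gv^{(k)}+\chi^{(k)}-\chi^{(k+1)}+\xi^{(k)},\tag{3.8}
$$

*where $\tilde G$ is a real matrix that agrees with $G$ on $\mathbf X_0$, the $\xi^{(k)}$ are martingale differences, and $\|\chi^{(k)}\|+\|\xi^{(k)}\|\lesssim\|e^{(k)}\|$.*

*Proof.* By (1.1),

$$
e_i^{(k+1)}=\begin{cases}e_i^{(k)}-s^{(k)},&i\ne i(k)\\(\frac1\alpha-1)s^{(k)},&i=i(k).\end{cases}\tag{3.9}
$$

Fix $i$, and let $B_{j,k}$ be the event that $i(l)\ne i$ for all $j<l<k$. Then

$$
\|e_i^{(k)}\|\lesssim1_{B_{-1,k}}+\sum_{0\le j<k}\|s^{(j)}\|\,1_{B_{j,k}}.
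$$

By irreducibility there is $\theta<1$ such that, given $i(0),\dots,i(j)$, the event $B_{j,k}$ has probability $\lesssim\theta^{2(k-j)}$. Minkowski's inequality gives

$$
\big(\mathbb E\|e_i^{(k)}\|^2\big)^{1/2}\lesssim\theta^k+\sum_{j<k}\theta^{k-j}\big(\mathbb E\|s^{(j)}\|^2\big)^{1/2}.
$$

The first claim follows from Young's convolution inequality and (3.7).

Let $h_{ji}$ be the mean hitting time of $i$ from $j$, with $h_{ii}=0$. The sum $\sum_lW_{jl}h_{li}$ equals $h_{ji}-1$ if $j\ne i$, and $1/\pi_i-1$ if $j=i$. Put

$$
\chi_i^{(k)}=(\mathbb E_kh_{i(k),i})\,e_i^{(k)},\qquad\xi_i^{(k)}=h_{i(k),i}\,e_i^{(k)}-\chi_i^{(k)}.
$$

In both cases of (3.9),

$$
e_i^{(k+1)}+\chi_i^{(k+1)}=h_{i(k),i}\,(e_i^{(k)}-s^{(k)})+\big(\tfrac1\alpha-1\big)v_i^{(k)}.
$$

This is (3.8) with $(\tilde Gv)_i=-\sum_j\pi_jh_{ji}v_j+(\frac1\alpha-1)v_i$.

Finally, $\pi_ih_{ji}=Z_{ii}-Z_{ji}$, where $Z=(I-W+J)^{-1}$ is the fundamental matrix [23]. For $v\in\mathbf X_0$, this gives $-\sum_j\pi_jh_{ji}v_j=(Z^*v)_i=((I-W^*)^{-1}v)_i$. □

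The second lemma uses the multiplier inequality of Zames and Falb [32] from control theory, which we rederive in Step 1. Our multiplier is a fractional integral of order $\beta$. Its phase is small enough to preserve the coercivity of $G$, while it amplifies long-time averages by the factor $n^\beta$.

**Lemma 3.5.** *For $n\ge2$ there are random variables $Y_n$ with $\mathbb E|Y_n|\lesssim n$ such that, for all $z\in\mathbf C$,*

$$
\Big\|\frac{Q^{(n)}}n-v^*\Big\|^2\lesssim\|Jz-z-u^*\|+n^{-\beta}\Big(1+\|x^{(0)}-Jz\|+\frac{|Y_n|}n\Big).\tag{3.10}
$$

*Proof.* Let $\lambda=1-1/n$ and

$$
\Phi(\zeta)=(1-\lambda\zeta)^{-\beta}=\sum_{j\ge0}\phi_j\zeta^j.
$$

The coefficients decrease from $\phi_0=1$ to $0$, and $\sum_j\phi_j=n^\beta$. Since $\phi_j\lesssim(j+1)^{\beta-1}$ and $\beta\le1/3$, we also have $\sum_j\phi_j^2\lesssim1$. For $0\le k<n$, put

$$
w^{(k)}=v^{(k)}-v^*,\qquad g^{(k)}=\sum_{j=0}^k\phi_{k-j}w^{(j)},\qquad\sigma^{(k)}=x^{(0)}-x^{(k+1)}=\sum_{j=0}^ks^{(j)},
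$$

and let $g^{(-1)}=0$. By (3.7) and Young's inequality,

$$
\max_{k<n}\|g^{(k)}\|^2\lesssim n,\qquad\sum_{k<n}\|g^{(k)}-g^{(k-1)}\|^2\lesssim n,\qquad\sum_{k<n}\|g^{(k)}\|\lesssim n^{1+\beta}.\tag{3.11}
$$

We will bound $T_1+T_2$ from above and below, where

$$
T_1=\sum_{k<n}\langle g^{(k)},\tilde Gw^{(k)}\rangle,\qquad T_2=\sum_{k<n}\langle g^{(k)},\sigma^{(k)}\rangle.
$$

*Step 1: the multiplier inequality.* Let $U_k=\sup_{c\in\mathbf C}\langle Q^{(k)},c-z\rangle\ge0$, with $Q^{(k)}=0$ for $k\le0$. By (2.2), the supremum is attained at $y^{(k)}$ for $k\ge0$. Hence, for $l\ge1$,

$$
U_{k+1}-U_{k+1-l}\le\langle Q^{(k+1)}-Q^{(k+1-l)},\,y^{(k+1)}-z\rangle.
$$

The sum of the left side over $0\le k<n$ is nonnegative. Multiplying by $\phi_{l-1}-\phi_l$ and summing over $l$, we obtain

$$
\sum_{k<n}\Big\langle\sum_{j=0}^k\phi_{k-j}v^{(j)},\,y^{(k+1)}-z\Big\rangle\ge0.
$$

Let $\varepsilon=\|Jz-z-u^*\|$. By (3.6), every $c\in\mathbf C$ satisfies

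$$
\langle v^*,c-z\rangle=\langle v^*,(Jz-z)-(Jc-c)\rangle\le\varepsilon\|v^*\|.
$$

Therefore

$$
\sum_{k<n}\langle g^{(k)},y^{(k+1)}-z\rangle\ge-\varepsilon\|v^*\|\,n^{1+\beta}.\tag{3.12}
$$

*Step 2: the upper bound.* Substitute into (3.12) the identity

$$
y^{(k+1)}-z=(x^{(0)}-Jz)-\sigma^{(k)}-(e^{(k+1)}-u^*)+(Jz-z-u^*).
$$

The vector $\sum_{k<n}Jg^{(k)}=\sum_{j<n}\phi_j\sigma^{(n-1-j)}$ has norm $\lesssim n^{\beta+1/2}\le n$. Using (3.8), (3.11) and $u^*=\tilde Gv^*$, we get

$$
T_1+T_2\lesssim\varepsilon n^{1+\beta}+n\|x^{(0)}-Jz\|+|Y_n|,\tag{3.13}
$$

where

$$
\begin{aligned}
Y_n&=\sum_{k<n}\langle g^{(k)},\chi^{(k)}-\chi^{(k+1)}+\xi^{(k)}\rangle\\
&=\sum_{k<n}\langle g^{(k)}-g^{(k-1)},\chi^{(k)}+\xi^{(k)}\rangle-\langle g^{(n-1)},\chi^{(n)}\rangle+\sum_{k<n}\langle g^{(k-1)},\xi^{(k)}\rangle.
\end{aligned}
$$

By (3.11) and Lemma 3.4, the first two terms have expected absolute value $\lesssim n$. The last is a sum of martingale differences with second moment $\lesssim n^2$. Thus $\mathbb E|Y_n|\lesssim n$. Note that $Y_n$ does not depend on $z$.

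*Step 3: the lower bound.* Complexify $X$. Let $\hat w(\zeta)=\sum_{k<n}w^{(k)}\zeta^k$, and define $\hat s$ and $\hat\sigma$ likewise. The symbol $\int$ denotes the mean over $\zeta=e^{\mathrm it}$, $|t|\le\pi$. We have

$$
J\hat w=\hat s,\qquad(1-\zeta)\hat\sigma=\hat s-\zeta^n\sigma^{(n-1)}.\tag{3.14}
$$

Parseval's identity gives

$$
T_1=\int\operatorname{Re}\big[\Phi\,\langle\hat w,\tilde G\hat w\rangle\big],\qquad T_2=\int\operatorname{Re}\big[(1-\zeta)\Phi\big]\,\|\hat\sigma\|^2.
$$

Write $1-\lambda\zeta=|1-\lambda\zeta|e^{-\mathrm i\omega}$ with $|\omega|<\pi/2$, so that $\Phi=|\Phi|e^{\mathrm i\beta\omega}$. Let $u$ lie in the complexification of $\mathbf X_0$. Lemma 3.2, applied to the underlying real space, gives $|\langle u,Gu\rangle|\le\sqrt\Gamma\operatorname{Re}\langle u,Gu\rangle$. Since $|e^{\mathrm i\beta\omega}-1|\le\pi/(6\sqrt\Gamma)$,

$$
\operatorname{Re}\big[\Phi\langle u,Gu\rangle\big]\ge\Big(1-\frac\pi6\Big)\Big(\frac1\alpha-\frac12\Big)|\Phi|\,\|u\|^2.
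$$

Take $u=\hat w-\hat s$ and bound the remaining terms by the Cauchy–Schwarz inequality. This yields constants $c_1,c_2>0$ with

$$
T_1\ge c_1\int|\Phi|\,\|\hat w\|^2-c_2\int|\Phi|\,\|\hat s\|^2.\tag{3.15}
$$

The last integral is absorbed by $T_2$. Indeed, $\sin\omega=\lambda\sin t/|1-\lambda\zeta|$ and $|\sin\beta\omega|\ge\beta|\sin\omega|$, so

$$
\operatorname{Re}\big[(1-\zeta)\Phi\big]=|\Phi|\big((1-\cos t)\cos\beta\omega+\sin t\,\sin\beta\omega\big)\ge\frac{\beta\,|\Phi|\sin^2t}{2|1-\lambda\zeta|}.
$$

Let $\eta=\min\{1,\beta/(8c_2)\}$. On the arc where $|1-\lambda\zeta|\le\eta$, we have $\cos t\ge0$ and hence $|1-\zeta|^2\le2\sin^2t$. By (3.14), on this arc

$$
c_2|\Phi|\,\|\hat s\|^2\le\operatorname{Re}\big[(1-\zeta)\Phi\big]\,\|\hat\sigma\|^2+2c_2|\Phi|\,\|\sigma^{(n-1)}\|^2.
$$

Off the arc, $|\Phi|\le\eta^{-\beta}$. Since $\int|\Phi|\lesssim1$, (3.7) now gives $c_2\int|\Phi|\,\|\hat s\|^2\le T_2+O(n)$. By (3.15),

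$$
c_1\int|\Phi|\,\|\hat w\|^2\le T_1+T_2+O(n).\tag{3.16}
$$

*Step 4: the average.* Let $D_n=\sum_{k<n}\zeta^k$. From $|D_n|\le\min\{n,\pi/|t|\}$ and $|\Phi|^{-1}\le(1/n+|t|)^\beta$, we get $\int|D_n|^2/|\Phi|\lesssim n^{1-\beta}$. Hence

$$
\|Q^{(n)}-nv^*\|^2=\Big\|\int\hat w\,\overline{D_n}\Big\|^2\lesssim n^{1-\beta}\int|\Phi|\,\|\hat w\|^2.
$$

Combining this with (3.13) and (3.16) proves (3.10). □

*Proof of Theorem 3.3.* (a) Since $u^*\in K$, the first term on the right of (3.10) can be made arbitrarily small. Thus $Q^{(n)}/n\to v^*$ in mean square. If $x\in S$, the choice $z=x-u^*$ makes that term zero and gives the rate $O(n^{-\beta})$.

Take $n_j=j^a$ with an integer $a>1/\beta$. Then $\sum_j\mathbb E|Y_{n_j}|/n_j^{1+\beta}<\infty$, so (3.10) gives almost sure convergence along $n_j$. For $n_j\le n<n_{j+1}$, (3.7) gives $\|Q^{(n)}-Q^{(n_j)}\|\lesssim\sqrt{n(n-n_j)}=o(n)$. So the whole sequence converges almost surely.

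Next, average (3.8) to obtain

$$
\bar e^{(n)}:=\frac1n\sum_{k=1}^ne^{(k)}=\tilde G\,\frac{Q^{(n)}}n+\frac{\chi^{(0)}-\chi^{(n)}}n+\frac1n\sum_{k<n}\xi^{(k)}.
$$

By Lemma 3.4, the last two terms have second moment $O(1/n)$. The same lemma gives $\sum_{k\ge1}k^{-2}\,\mathbb E\|e^{(k)}\|^2<\infty$. Hence both terms tend to zero almost surely, the second by the martingale strong law. So $\bar e^{(n)}\to u^*$ in both senses, with the stated rate when $S\ne\emptyset$. By convexity, $\bar x^{(n)}-\bar e_i^{(n)}\in C_i$. This proves (a).

(b) We have $f(\bar x^{(n)})\le\|\bar e^{(n)}\|^2$, so it suffices to show $\|u^*\|^2\le\Gamma f^*$. Given $x\in X$, let $c_i=P_ix$ and $u=Jc-c\in K$. Then $\|u\|^2\le\|x-c\|^2=f(x)$. By Lemma 3.2 and (3.6),

$$
\|v^*\|\,\|u^*\|\le\sqrt\Gamma\,\langle v^*,u^*\rangle\le\sqrt\Gamma\,\langle v^*,u\rangle\le\|v^*\|\sqrt{\Gamma f(x)}.
$$

This gives the claim, since $v^*=0$ implies $u^*=0$.

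(c) Let $v\in\mathbb R^m$ attain the maximum in (3.5). Put $t=\|v\|^2/\langle v,Gv\rangle$ and $b=tGv-v$. Let $N\subset\mathbb R^m$ be the orthogonal complement of $b$ and the constant vector. Then $v\in N$. For $\eta>0$, consider the lines

$$
C_i=\{x\in\mathbb R^2:\langle a_i,x\rangle+v_i=0\},\qquad a_i=(1,\eta b_i).
$$

The matrix $A$ with rows $a_i$ has range $N^\perp$. Hence $0<f^*\le f(0)\le\|v\|^2$.

Each correction $q_i^{(n)}$ is a multiple of $a_i$, so $v_i^*=\nu_ia_i$ for some $\nu\in\mathbb R^m$. The condition $Jv^*=0$ says that $\nu\in N$. By (a), $A\bar x^{(n)}+v$ converges almost surely to the vector $G_\eta\nu$ with entries

$$
(G_\eta\nu)_i=\langle a_i,u_i^*\rangle=(G\nu)_i+\eta^2b_i\,(G(b\nu))_i,
$$

where $b\nu$ is the entrywise product. Consequently $G_\eta\nu-v\perp N$.

For $\eta=0$ this linear equation on $N$ is nonsingular by Lemma 3.2, and its solution is $tv$. So $\nu\to tv$ as $\eta\to0$, and

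$$
\lim_{n\to\infty}f(\bar x^{(n)})=\sum_i\pi_i\frac{(G_\eta\nu)_i^2}{\|a_i\|^2}\longrightarrow t^2\|Gv\|^2=\Gamma\|v\|^2\qquad(\eta\to0).
$$

Since $f^*\le\|v\|^2$, a small $\eta$ gives (c). □

### 3.3. Comparison of controls

For cyclic control, $G$ is normal with eigenvalues $\frac1\alpha-\frac12+\frac{\mathrm i}2\cot\frac{j\pi}m$, $1\le j<m$. It is thus $(\frac1\alpha-\frac12)I$ plus a skew operator of norm $\frac12\cot\frac\pi m$, and

$$
\Gamma=1+\Big(\frac\alpha{2-\alpha}\Big)^2\cot^2\frac\pi m.
$$

This is a sharp form, for the loss and for arbitrary convex sets, of the underrelaxation effect found in [7].

For a reversible chain, $G$ is self-adjoint, and the Kantorovich inequality with its equality case gives the value in Table 1.

For $\alpha=1$, write $v=(I-W^*)u$ in (3.5). If $\|u-cv\|\le\rho\|u\|$, then the angle between $u$ and $v$ has sine at most $\rho$. Therefore

$$
\|I-c(I-W)\|_{\mathbf X_0}\le\rho<1\text{ for some }c>0\quad\Longrightarrow\quad\Gamma\le\frac1{1-\rho^2}.\tag{3.17}
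$$

Suppose that the rows are read in order, except for a jump to a uniformly random row with probability $\theta$ at each step. Then $c=1$ and $\rho=1-\theta$ give $\Gamma\le1/(\theta(2-\theta))$. A bound independent of $m$ is also possible with very few choices per step.

**Corollary 3.6.** *Let $\alpha=1$ and $D\ge2$. For every $m$ there are $D$ permutations of the indices such that the control which applies a uniformly random one of them at each step is irreducible and has*

$$
\Gamma\le\Big(\frac{D+1}{D-1}\Big)^2.
$$

*Conversely, every irreducible doubly stochastic $W$ with at most $D$ nonzero entries per row has $\Gamma\ge(1-\frac1m)(1+\frac1D)$.*

*Proof.* Marcus, Spielman and Srivastava [26] prove that there are $m\times m$ permutation matrices $\Pi_0,\dots,\Pi_D$ whose sum has norm at most $2\sqrt D$ on mean-zero vectors. Multiplying by $\Pi_0^{-1}$, we may assume $\Pi_0=I$. Take $W=\frac1D\sum_{j=1}^D\Pi_j$. The hypothesis of (3.17) holds with $c=D/(D+1)$ and $\rho=2\sqrt D/(D+1)<1$. In particular, the doubly stochastic matrix $W$ fixes only constant vectors, so it is irreducible.

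For the converse, let $L=I-W$ and $X=\mathbb R^m$. Let $u_i$ and $v_i$ be the $i$th rows of $I-J$ and $L^T$, so that $u=Gv$. Lemma 3.2 gives $\Gamma\ge(m-1)\|L\|_F^2/(\operatorname{tr}L)^2$, where $\|\cdot\|_F$ is the Frobenius norm. Each row of $L$ sums to zero and has at most $D$ nonzero entries off the diagonal. Hence

$$
\|L\|_F^2\ge\Big(1+\frac1D\Big)\sum_iL_{ii}^2\ge\Big(1+\frac1D\Big)\frac{(\operatorname{tr}L)^2}m.\qquad\square
$$

Thus one fair coin per step gives ratio at most 9, whereas the cyclic ratio grows like $m^2$. The permutations do not depend on the data.

Ratio 1 is much more restrictive, even outside the Markov class. For a stationary control $(i(k))_{k\in\mathbb Z}$, define the *reduced past* $j_1,j_2,\dots$ by deleting immediate repetitions from $i(-1),i(-2),\dots$. Such repetitions do not move the iterate when $\alpha=1$.

**Theorem 3.7.** *Let $\alpha=1$, and let the control be stationary and ergodic with marginal law $\pi$. Suppose that $f(\bar x^{(n)})\to f^*$ almost surely for every family of $m$ affine subspaces of a Euclidean space. Then the reduced past has the same law as under independent control.*

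*Proof.* Fix a word $w_1,\dots,w_{l+1}$, $l\ge1$, without immediate repetitions, and let $0<\varepsilon<1/4$. Choose a basis of unit vectors $e_1,\dots,e_{l+1}$ with $\langle e_j,e_{j+1}\rangle=\varepsilon$ and all other pairs orthogonal. Let

$$
V_i=\operatorname{span}\{e_j:j\le l,\ w_j=i\},\qquad C_i=c_i+V_i,
$$

where $c_i=e_{l+1}$ for $i=w_{l+1}$ and $c_i=0$ otherwise. Since $c_i\perp V_i$, we have $P_ix=c_i+\Pi_ix$, where $\Pi_i$ is the orthogonal projection onto $V_i$. Since $V_1\cap V_2=\{0\}$, the minimizer of $f$ is unique.

If $x=\sum_jx_je_j$ lies in the span of $C_{i'}$ and $i\ne i'$, then, with $x_0=0$,

$$
\Pi_ix=\varepsilon\sum_{j\le l,\ w_j=i}(x_{j-1}+x_{j+1})\,e_j,\qquad\|\Pi_ix\|\le2\varepsilon\|x\|.\tag{3.18}
$$

For affine sets, (1.1) coincides with (2.1). By (3.18), the iterates approach the stationary solution of this recursion, whose value at time 0 is

$$
F=\sum_{t\ge1}\Pi_{j_1}\cdots\Pi_{j_{t-1}}c_{j_t}.
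$$

The ergodic theorem gives $\bar x^{(n)}\to\mathbb EF$. By hypothesis, $\mathbb EF$ is the minimizer of $f$. By Theorem 3.3, the same is true under independent control.

Each factor in the series lowers the index of a basis vector by at most one, by (3.18). The $e_1$-coefficient of $\mathbb EF$ is therefore

$$
\varepsilon^l\Pr(j_1=w_1,\dots,j_{l+1}=w_{l+1})+O(\varepsilon^{l+1}).
$$

Letting $\varepsilon\to0$ shows that this probability is the same for both controls. □

For $m\ge3$, this excludes every periodic order and random reshuffling, each made stationary by a random phase. Under these controls the reduced past cannot alternate between two indices for arbitrarily long.

## 4. Connection with statistical learning methods

### 4.1. Stochastic Gradient Descent

With independent control, (2.1) is stochastic gradient descent on $f/2$ with step size 1. Averaged stochastic gradient descent with a constant step has the rate $O(1/n)$ for quadratic losses [2], but is biased in general [12]. Proposition 2.1 gives the exact worst-case bias for squared distances.

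The usual remedies are diminishing steps (see [25] for a recent treatment of inconsistent constraints) and variance reduction methods such as SAGA [11]. We do not claim a better complexity than the latter. Theorem 3.1 shows that Hildreth's algorithm needs neither, so it can be run without knowing whether the system is consistent.

For linear inequalities, let $H$ be a Hoffman constant of $A$ [18]. That is, $d(x,\{x':Ax'\le b'\})\le H\|(Ax-b')_+\|_2$ whenever the system $Ax'\le b'$ is feasible.

**Corollary 4.1.** *Apply the randomized Hildreth algorithm of* [22]*, with $\alpha=1$ and $\pi_i=\|a_i\|^2/\|A\|_F^2$, to any system $Ax\le b$ with nonzero rows $a_i$. Let $\ell(x)=\|(Ax-b)_+\|_2^2$ have minimum $\ell^*$ and set of minimizers $X^*$. Then*

$$
\mathbb E\ell(\hat x^{(n)})-\ell^*\le\frac Bn,\qquad\mathbb E\,d^2(\hat x^{(n)},X^*)\le\frac{H^2B}n,
$$

*where $B=23\|A\|_F^2\,d^2(x^{(0)},X^*)+72M\ell^*$.*

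*Proof.* Here $f=\ell/\|A\|_F^2$. Apply Theorem 3.1 with the minimizer nearest to $x^{(0)}$, and then Hoffman's bound to the halfspaces $C_i+r_i$. □

For example, take feature vectors $\varphi_i$ with labels $y_i=\pm1$, and the constraints $y_i\langle\varphi_i,x\rangle\ge1$. Started at 0, Hildreth's algorithm is dual coordinate ascent for the hard margin support vector machine. When the data are not separable, that problem has no solution. Corollary 4.1 shows that the averaged iterates then minimize the squared hinge loss $\sum_i(1-y_i\langle\varphi_i,x\rangle)_+^2$.

### 4.2. Incremental Methods and Markovian Data

When samples arrive along a Markov chain, constant step methods are biased even for quadratic losses. Huo, Chen and Xie [19] expand this bias in powers of a small step size for linear recursions. For row action methods, Theorem 3.3 gives its exact worst-case cost for every $\alpha\in(0,2)$ and for arbitrary convex constraints. Since $\alpha G=I+O(\alpha)$, we have $\Gamma=1+O(\alpha^2)$, with a constant that depends only on the chain. Thus (3.5) determines, before any data are seen, which relaxation parameters guarantee a prescribed limiting relative accuracy.
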